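# The Oracle of Covariance Cleaning as a Lower Bound for Rotationally Invariant Density Estimation: Gaussian and Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bongiorno and Berritta studied the information optimality of the Frobenius oracle among estimators that clean eigenvalues and insert the result into a Gaussian or Student's t density. We ask how much can be gained by allowing arbitrary densities. For centered Gaussian data, we prove that no rotationally invariant density estimator has a smaller expected Kullback–Leibler loss than the oracle. This holds for every dimension $n$, sample size $t$ and positive definite population matrix, even if the estimator knows the population spectrum. For $t\ge n+2$, equality is approached as the population eigenvalues separate. For heavy-tailed data, we compute the oracle after removing the random scale of each observation. The bound then holds up to $\log(1+n/\nu)$ nats in total for Student's t distributions with $\nu$ degrees of freedom, and up to one bit for every Gaussian scale mixture when $t\ge 2n$. Finally, for well-conditioned correlation matrices and $t=O(n)$, an explicit cleaning attains the oracle's loss up to $o(1)$ per variable.

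---

*Introduction.—* When the number of variables $n$ is comparable to the number of observations $t$, a sample covariance matrix is too noisy to be used directly. The usual remedy keeps its eigenvectors and corrects its eigenvalues. Ref. [1] did so by filtering the eigenvalues compatible with pure noise. Later methods [2, 3] approximate the oracle, which is the correction closest to the population matrix in Frobenius norm. Under regularity assumptions, the limits of the individual oracle eigenvalues were established in Ref. [4].

Bongiorno and Berritta [5] examined this target through the Kullback–Leibler (KL) divergence,

$$\mathrm{KL}(P\|Q)=\int\log\frac{P}{Q}\,dP .$$

For Gaussian variables, the oracle eigenvalues also minimize this loss (see also Ref. [6]). For Student's t variables, Ref. [5] found that the two optima differ at finite $n$ but agree in a large-$n$ approximation. The size of the loss for inverse Wishart populations was studied in Ref. [7]. In these works, as in recent studies of equivariant estimation [8, 9], the competing estimators are all matrices.

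The KL loss, however, is defined for any density, and inserting a matrix into the model is known to be suboptimal. Bayesian predictive densities improve on the classical plug-in estimators [10, 11], and they can themselves be improved by shrinkage [12]. Such mixtures lie outside the class over which the oracle is optimized. It is therefore natural to suspect that one of them loses less information than the oracle.

In this work, we show that for Gaussian data this never happens in expectation, provided that the estimator prefers no direction. The inequality is exact at every $n$ and $t$, and to our knowledge it is new. Averaging over rotations is a classical way to obtain lower bounds; Ref. [13] uses it for eigenspace estimation. The new ingredient is a positivity property of the orthogonal Harish-Chandra–Itzykson–Zuber integral. We then extend the bound to heavy tails, with an explicit correction. For well-conditioned correlation matrices and $t=O(n)$, we show that it is attained to leading order.

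*Problem Statement.—* Let $C$ be a positive definite $n\times n$ matrix. We observe $X=(x_1,\dots,x_t)$, where

$$x_a=s_a y_a,\qquad y_a\sim N(0,C).$$

The scales $s_a>0$ are identically distributed, and all the $s_a$ and $y_a$ are independent. The Gaussian case is $s_a=1$. The Student's t case of Ref. [5] is $s_a^2\sim\nu/\chi^2_\nu$. We write $\mathcal P(x;C)$ for the density of one observation.

Let $Y=(y_1,\dots,y_t)$ and

$$S=YY'=VDV',\qquad D=\mathrm{diag}(\ell_1,\dots,\ell_n),\qquad \ell_1\ge\dots\ge\ell_n .$$

The basis $V=(v_1,\dots,v_n)$ is drawn uniformly among the ordered orthonormal eigenbases of $S$. Thus its signs are random, and so is the basis of the kernel when $t<n$. For heavy-tailed data, $V$ is the sample eigenbasis after the scales have been removed.

The oracle is $\Xi_F=\sum_k(v_k'Cv_k)\,v_kv_k'$. The divergence between centered Gaussians is

$$\mathrm{KL}_G(C\|\Xi)=\tfrac12\left[\mathrm{Tr}(\Xi^{-1}C)-n+\log|\Xi|-\log|C|\right].$$

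Since $\mathrm{Tr}(\Xi_F^{-1}C)=n$, the expected Gaussian loss of the oracle is

$$L_t(C)=\frac12\,\mathbb E\left[\sum_{k=1}^n\log(v_k'Cv_k)-\log|C|\right].\tag{1}$$

After division by $n$, this is the expectation of the expression in Eq. (15) of Ref. [5]. Multiplication by an independent scale cannot increase a divergence, so

$$\mathrm{KL}\big(\mathcal P(\cdot\,;C)\,\|\,\mathcal P(\cdot\,;\Xi)\big)\le\mathrm{KL}_G(C\|\Xi).\tag{2}$$

Our lower bounds therefore remain true if $L_t(C)$ is replaced by the expected heavy-tailed loss of $\Xi_F$.

A density estimator is any measurable rule that assigns to $X$ a probability density $Q(\cdot\,|X)$ on $\mathbb R^n$. Its risk and its rotation-averaged risk are

$$R(Q,C)=\mathbb E\,\mathrm{KL}\big(\mathcal P(\cdot\,;C)\,\|\,Q(\cdot\,|X)\big),\qquad \bar R(Q,C)=\int R(Q,OCO')\,dO,$$

where $dO$ is the Haar probability measure on the orthogonal group. We call $Q$ rotationally invariant if $Q(Ox|OX)=Q(x|X)$ for all $O$. In that case $\bar R=R$, so a bound on $\bar R$ applies at every individual $C$.

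To bound $\bar R$, we take the population matrix to be $C_O=OCO'$, with $O$ Haar distributed, and draw a further observation $x=sy$. Let $h$ denote differential entropy and $I$ mutual information. By Gibbs' inequality,

$$\bar R(Q,C)\ge I(O;x\,|X).\tag{3}$$

Equality holds for the conditional density of $x$ given $X$. That estimator is invariant and uses the spectrum of $C$.

*Multivariate Gaussian.—* Our main result is the following.

**Theorem 1.** *For Gaussian data, every $n\ge1$, $t\ge0$, positive definite $C$ and density estimator $Q$ satisfy*

$$\bar R(Q,C)\ge L_t(C).$$

We first pass to the sample eigenbasis. Set

$$z=V'y,\qquad A=V'C_OV,\qquad B=A^{-1}.$$

The law of $(\ell,A)$ given $O$ does not depend on $O$, so $A_{kk}$ may replace $v_k'Cv_k$ in Eq. (1).

Let $\mu$ be the law of $OC^{-1}O'$. Given $Y$, the basis $V$ is independent of $O$, and the determinant of $C_O$ is constant. By Bayes' formula, the law of $B$ given $(Y,V)$ is

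$$\pi_\ell(dB)\propto e^{-\mathrm{Tr}(BD)/2}\,\mu(dB).\tag{4}$$

Given $(Y,V,B)$, the vector $z$ is $N(0,B^{-1})$. Its density given $(Y,V)$ is therefore

$$p(z|\ell)\propto Z(D+zz'),\qquad Z(M)=\int e^{-\mathrm{Tr}(BM)/2}\,\mu(dB).\tag{5}$$

The spherical integral $Z(M)$ depends only on the eigenvalues of the symmetric matrix $M$.

Once $B$ and $z_1,\dots,z_{k-1}$ are fixed, $z_k$ is Gaussian with a mean that is generally nonzero. The next lemma shows that, after averaging over $B$, these random means can be absorbed into a random variance. The decreasing order of the $\ell_i$ enters here.

**Lemma.** *Under $p(\cdot\,|\ell)$, the conditional law of $z_k$ given $z_1,\dots,z_{k-1}$ is a mixture of centered Gaussians. Their variances lie between the extreme eigenvalues of $C$.*

*Proof.* Fix $k$. Since $\mathrm{Tr}\,B$ is constant, subtracting $\ell_k$ from all the $\ell_i$ changes Eq. (5) only by a constant factor. The marginal density of $(z_1,\dots,z_k)$ is thus proportional to

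$$F(d)=\int Z\big(\mathrm{diag}(d)+zz'\big)\,dz_{k+1}\cdots dz_n$$

at $d_i=\ell_i-\ell_k$. Keep $d_1,\dots,d_{k-1}\ge0$ and $d_k=0$ fixed, and regard $d_{k+1},\dots,d_n$ as free parameters.

Suppose first that these parameters are positive. Let $H$ be the square matrix whose $k$th column is $z$ and whose $i$th column is $\sqrt{d_i}\,e_i$ for $i\ne k$. With $\omega_i=\sqrt{d_i}\,e_i+z_ie_k$, we have

$$HH'=\mathrm{diag}(d)+zz',\qquad H'H=z_k^2\,e_ke_k'+\sum_{i\ne k}\omega_i\omega_i' .$$

These matrices have the same eigenvalues, so $Z(HH')=Z(H'H)$. In the second form the coordinates separate, because

$$\omega_j'B\omega_j=d_jB_{jj}+2\sqrt{d_j}\,B_{jk}z_j+B_{kk}z_j^2 .$$

Performing the Gaussian integrals over $z_j$ for $j>k$ gives

$$F(d)=\int\Big(\frac{2\pi}{B_{kk}}\Big)^{\frac{n-k}2}\exp\Big\{-\frac12B_{kk}z_k^2-\frac12\sum_{i<k}\omega_i'B\omega_i-\frac12\sum_{j>k}d_j\Big(B_{jj}-\frac{B_{jk}^2}{B_{kk}}\Big)\Big\}\,\mu(dB).\tag{6}$$

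The square roots of the free parameters have disappeared. Since $\mu$ is supported on a compact set of positive definite matrices, the right side is an entire function of $(d_{k+1},\dots,d_n)$. So is the left side: by definition, it is the $\mu$-integral of $e^{-\sum_i d_iB_{ii}/2}$ times the bounded function $\int e^{-z'Bz/2}\,dz_{k+1}\cdots dz_n$.

The two sides agree on the positive orthant, hence everywhere. In particular, Eq. (6) holds at the required values $d_j=\ell_j-\ell_k\le0$. There its integrand is still positive, and it depends on $z_k$ only through $e^{-B_{kk}z_k^2/2}$. Normalizing in $z_k$ gives a mixture of the laws $N(0,1/B_{kk})$. ∎

*Proof of Theorem 1.* Let $g$ be standard normal. If $u=\sigma g$, with $\sigma$ independent of $g$ and bounded away from $0$ and $\infty$, then

$$h(u)\ge h(u|\sigma)=\tfrac12\log(2\pi e)+\mathbb E\log|u|-\mathbb E\log|g| .$$

The right side involves only the law of $u$. We apply this to each conditional law in the Lemma and use the chain rule:

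$$h(z|\ell)=\sum_k h(z_k|z_1,\dots,z_{k-1},\ell)\ge\frac n2\log(2\pi e)+\sum_k\big(\mathbb E\log|z_k|-\mathbb E\log|g|\big).$$

We evaluate the last sum in the original representation. Given $A$, the coordinate $z_k$ is $N(0,A_{kk})$, so the $k$th term equals $\frac12\mathbb E\log A_{kk}$. Hence

$$I(O;y\,|Y)=h(z|\ell)-\tfrac12\log|2\pi e\,C|\ge L_t(C),\tag{7}$$

and Eq. (3) completes the proof. ∎

The maximum entropy principle bounds $h(z|\ell)$ in the opposite direction. Together, the two inequalities give

$$\frac12\sum_k\mathbb E\log A_{kk}\ \le\ \min_Q\bar R(Q,C)+\frac12\log|C|\ \le\ \frac12\sum_k\mathbb E\log\mathbb E[A_{kk}|\ell].$$

The two ends differ only in the position of a conditional expectation.

Theorem 1 is trivially an equality when $C$ is a multiple of the identity. It is also sharp when the loss is positive.

**Proposition.** *Fix $n\ge2$ and $t\ge n+2$, and let $c_1>\dots>c_n$ be the eigenvalues of $C$. For Gaussian data, as all the ratios $c_k/c_{k+1}$ tend to infinity, both $L_t(C)$ and $\min_Q\bar R(Q,C)$ converge to*

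$$\frac12\sum_{k=1}^n\left[\psi\Big(\frac{t+1}2\Big)-\psi\Big(\frac{t-k+2}2\Big)\right]>0,\tag{8}$$

*where $\psi$ is the digamma function.*

*Proof.* Let $Q$ be the invariant density under which the coordinates $z_k=v_k'y$ are drawn successively from $N(0,\sigma_k^2)$, where

$$\sigma_k^2=c_k\Big(1+\sum_{i<k}\frac{z_i^2}{\ell_i}\Big).$$

Its risk is

$$R(Q,C)=\frac12\sum_k\mathbb E\left[\log\frac{\sigma_k^2}{c_k}+\frac{z_k^2}{\sigma_k^2}-1\right].\tag{9}$$

By Theorem 1, it suffices to show that Eqs. (1) and (9) both tend to Eq. (8).

Take $C$ diagonal. Write $y=C^{1/2}g$ and $S=C^{1/2}WC^{1/2}$, where $g$ is now a standard normal vector and $W$ is an independent white Wishart matrix. Let $W=TT'$ with $T$ lower triangular. By Bartlett's decomposition [14], the entries of $T$ are independent, and those below the diagonal are standard normal.

Both $\ell_k/c_k$ and $\ell_k/(v_k'Cv_k)$ lie between the extreme eigenvalues of $W$. If $\kappa$ is the condition number of $W$, then

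$$\kappa^{-1}\le\frac{v_k'Cv_k}{c_k}\le\kappa,\qquad\frac{z_k^2}{\sigma_k^2}\le\kappa|g|^2,\qquad1\le\frac{\sigma_k^2}{c_k}\le1+g'W^{-1}g .$$

For $t\ge n+2$, $\mathrm{Tr}\,W^{-1}$ is integrable. So is $\mathrm{Tr}\,W\,\mathrm{Tr}\,W^{-1}\ge\kappa$, because this product is independent of $\mathrm{Tr}\,W$. We may therefore pass to the limit under the expectations.

Define the orthogonal matrix $U$ by $C^{1/2}T=VD^{1/2}U'$. Then $(TU)_{jk}=V_{jk}\sqrt{\ell_k/c_j}$, which tends to zero for $j<k$. Every limit point of $U$ is thus lower triangular and orthogonal, hence diagonal with entries $\pm1$. Taking $j=k$ gives $\liminf\ell_k/c_k\ge T_{kk}^2$. Since $\prod_k\ell_k/c_k=\prod_kT_{kk}^2$, we obtain $\ell_k/c_k\to T_{kk}^2$.

Put $\eta=T^{-1}g$. From $V'C^{1/2}=D^{1/2}U'T^{-1}$, we find

$$\frac{z_k^2}{\ell_k}\to\eta_k^2,\qquad\frac{z_k^2}{c_k}\to(T_{kk}\eta_k)^2,\qquad\frac{v_k'Cv_k}{c_k}\to\mathrm{Var}(T_{kk}\eta_k\,|\,T).$$

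Given $\eta_1,\dots,\eta_{k-1}$, the variable $T_{kk}\eta_k=g_k-\sum_{i<k}T_{ki}\eta_i$ is centered Gaussian with variance $\tau_k=1+\sum_{i<k}\eta_i^2$. Hence Eq. (9) tends to $\frac12\sum_k\mathbb E\log\tau_k$.

The same variable is centered Gaussian given $T$. Computing $\mathbb E\log|T_{kk}\eta_k|$ under both conditionings shows that Eq. (1) has the same limit. Finally, Hotelling's identity [14] says that $\tau_k-1$ is a ratio $\chi^2_{k-1}/\chi^2_{t-k+2}$ of independent variables. This gives Eq. (8). ∎

*Multivariate Student's t.—* For heavy tails, the unknown scale of the new observation hides some of its information about $O$. The amount hidden is small.

**Theorem 2.** *Let $C$ be positive definite and let $Q$ be any density estimator.*

*(a) For Student's t data with $\nu>0$, and every $t\ge0$,*

$$\bar R(Q,C)\ge L_t(C)-\log\Big(1+\frac n\nu\Big).$$

*(b) For every law of the scale, and every $t\ge n$,*

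$$\bar R(Q,C)\ge L_t(C)-\log\frac{t+1}{t-n+1}.$$

These corrections apply to the total loss of all $n$ variables. For $q=n/t<1$, the second is at most $-\log(1-q)$, which is one bit at $q=1/2$.

*Proof.* For independent chi-square variables, define

$$J(m)=I\big(\chi^2_m;\ \chi^2_n/\chi^2_m\big)=h\big(\log(\chi^2_n/\chi^2_m)\big)-h(\log\chi^2_n).$$

The logarithm of a gamma variable of shape $\alpha$ has entropy $\log\Gamma(\alpha)-\alpha\psi(\alpha)+\alpha$, whatever its rate. Given the ratio, $\chi^2_m$ is gamma with shape $(m+n)/2$. Using $\psi'(\alpha)\le\alpha^{-1}+\alpha^{-2}$, we obtain

$$J(m)=\int_{m/2}^{(m+n)/2}\big(\alpha\psi'(\alpha)-1\big)\,d\alpha\le\log\Big(1+\frac nm\Big).\tag{10}$$

Given $O$, the new observation is independent of $(X,Y)$. The past scales are independent of $(O,Y,x)$. Eq. (3) therefore gives

$$\bar R(Q,C)\ge I(O;x\,|X)=I(O,Y;x\,|X)\ge I(O;x\,|X,Y)=I(O;x\,|Y).$$

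For (a), the chain rule yields

$$I(O;y\,|Y)=I(O;x,s\,|Y)=I(O;x\,|Y)+I(O;s\,|x,Y).$$

The last term is at most $I(s;x,O,Y)=I(s;x\,|O)$. Given $O$, the statistic $x'C_O^{-1}x=\nu\chi^2_n/\chi^2_\nu$ is sufficient for $s$, so $I(s;x\,|O)=J(\nu)$. Eqs. (7) and (10) prove (a).

For (b), let $\theta=x/|x|=y/|y|$ and $r=\log(y'S^{-1}y)$. Given $Y$, the pair $(\theta,r)$ is in bijection with $y$. Hence

$$I(O;x\,|Y)\ge I(O;\theta\,|Y)=I(O;y\,|Y)-I(O;r\,|\theta,Y).$$

Given $(O,\theta,Y)$, the variable $r$ is a translate of $\log(y'C_O^{-1}y)\sim\log\chi^2_n$. Unconditionally, Hotelling's identity gives $e^r\sim\chi^2_n/\chi^2_{t-n+1}$. Thus

$$I(O;r\,|\theta,Y)\le h(r)-h(\log\chi^2_n)=J(t-n+1).$$

Eqs. (7) and (10) prove (b). ∎

*Asymptotic derivation.—* The oracle uses both $C$ and the unobserved scales. We now show that a well-conditioned correlation matrix can be cleaned equally well, to leading order, without either. The construction combines two known devices: normalizing the observations [15, 16] and estimating the eigenvalues on held-out data [17]. One held-out observation suffices.

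Fix $K\ge1$, and set

$$u_a=\sqrt n\,\frac{x_a}{|x_a|},\qquad\tilde S=\sum_{a<t}u_au_a' .$$

For $b=0,1,\dots$, let $P_b$ be the spectral projector of $\tilde S$ on $[b\sqrt n,(b+1)\sqrt n)$, and let $r_b$ be its rank. We discard empty intervals. Let $\xi_b$ be the point of $[1/K,K]$ nearest to $|P_bu_t|^2/r_b$, and define

$$\hat\Xi=\sum_b\xi_bP_b .$$

**Theorem 3.** *Suppose that $\mathrm{Tr}\,C=n$, that the spectrum of $C$ lies in $[1/K,K]$, and that $1\le t\le Kn$. For every known law of the scale, the invariant estimator $\hat Q=\mathcal P(\cdot\,;\hat\Xi)$ satisfies*

$$R(\hat Q,C)\le L_t(C)+O(n^{9/10}),$$

*with a constant that depends only on $K$.*

*Proof.* By Eq. (2), it suffices to bound $\mathbb E\,\mathrm{KL}_G(C\|\hat\Xi)$. This loss is always $O(n)$, so we may assume that $n$ is large.

*Step 1: the oracle is close to a Lipschitz function of $S$.* We use integration by parts on the orthogonal group, as in the usual Schwinger–Dyson identities. Write $\mathbb E_\ell$ for expectation under Eq. (4). For $i\ne j$, let $\partial$ be the derivative along conjugation by rotations of the $(i,j)$ plane. Then

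$$\partial B_{ii}=-\partial B_{jj}=2B_{ij},\qquad\partial B_{ij}=B_{jj}-B_{ii},$$

and the same holds for $A$. The invariance of $\mu$ gives $\mathbb E_\ell[\partial G]=(\ell_i-\ell_j)\,\mathbb E_\ell[B_{ij}G]$ for smooth $G$.

Put $\beta_i=\mathbb E_\ell B_{ii}\in[1/K,K]$. The choices $G=B_{ij}$ and $G=A_{ij}(A_{jj}-A_{ii})$ give

$$\beta_j-\beta_i=(\ell_i-\ell_j)\,\mathbb E_\ell B_{ij}^2,\tag{11}$$

$$\mathbb E_\ell(A_{ii}-A_{jj})^2\le4\,\mathbb E_\ell A_{ij}^2+K|\ell_i-\ell_j|\,\mathbb E_\ell|A_{ij}B_{ij}|.\tag{12}$$

In particular, the sequence $\beta_i$ is monotone.

Consider a window $[\alpha,\alpha+w)$ containing $m$ of the $\ell_i$. Let $\bar A(\alpha)$ be the mean of the corresponding $A_{ii}$, with $\bar A(\alpha)=1$ for an empty window. Let $\Delta$ be the oscillation of the corresponding $\beta_i$.

Within the window, Eq. (11) gives $(\ell_i-\ell_j)^2\,\mathbb E_\ell B_{ij}^2\le w\Delta$, and we have $\sum_{i,j}A_{ij}^2\le mK^2$. Summing Eq. (12), dividing by $2m$ and applying Cauchy–Schwarz yields

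$$\sum_{i:\ \ell_i\in[\alpha,\alpha+w)}\mathbb E_\ell\big(A_{ii}-\bar A(\alpha)\big)^2\le2K^2+\frac{K^2}2\sqrt{mw\Delta}.$$

A partition of the line into such windows has at most $\ell_1/w+2$ nonempty ones. It satisfies $\sum m=n$ and, by monotonicity, $\sum\Delta\le K$. The standard Gaussian norm bound gives $\mathbb E\,\ell_1^4=O(n^4)$. The expected sum over the partition is therefore $O(1+n/w+\sqrt{nw})$.

Now define

$$f(\lambda)=\frac1w\int_{\lambda-w}^{\lambda}\bar A(\alpha)\,d\alpha .$$

This random function takes values in $[1/K,K]$ and is $(K/w)$-Lipschitz. Choose $w=n^{3/5}$. Jensen's inequality, averaged over the offset of the partition, gives

$$\mathbb E\|\Xi_F-f(S)\|_F^2=O(n^{4/5}).\tag{13}$$

*Step 2: normalization changes little.* Let $\varepsilon_a=1-n/|y_a|^2$. Since $\mathrm{Tr}\,C=n$, we have $\mathbb E(|y_a|^2-n)^8=O(n^4)$. Also $\mathbb E|y_a|^{-16}=O(n^{-8})$. Cauchy–Schwarz then gives $\mathbb E\,\varepsilon_a^4=O(n^{-2})$.

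The scales cancel in $u_a$, so $S-\tilde S=Y\,\mathrm{diag}(\varepsilon_1,\dots,\varepsilon_{t-1},1)\,Y'$. Hence

$$\mathbb E\|S-\tilde S\|_F^2\le\mathbb E\Big[\ell_1^2\Big(1+\sum_{a<t}\varepsilon_a^2\Big)\Big]=O(n^2).\tag{14}$$

The rounded matrix $S^\circ=\sum_b b\sqrt n\,P_b$ satisfies $\|S^\circ-\tilde S\|_F\le n$. If $(\ell_j^\circ,v_j^\circ)$ are its eigenpairs, then

$$\|f(S)-f(S^\circ)\|_F^2=\sum_{i,j}(v_i'v_j^\circ)^2\big(f(\ell_i)-f(\ell_j^\circ)\big)^2\le\frac{K^2}{w^2}\,\|S-S^\circ\|_F^2 .$$

Together with Eqs. (13) and (14), this gives

$$\mathbb E\|\Xi_F-f(S^\circ)\|_F^2=O(n^{4/5}).\tag{15}$$

*Step 3: the held-out observation finds the best eigenvalues.* Among positive combinations of the $P_b$, which include $f(S^\circ)$, the loss $\mathrm{KL}_G(C\|\cdot)$ is minimized by

$$\Xi^*=\sum_b\frac{\mathrm{Tr}(P_bC)}{r_b}\,P_b .$$

Its eigenvalues lie in $[1/K,K]$, so clipping can only reduce the error. Since $|P_bu_t|^2=(1-\varepsilon_t)|P_by_t|^2$,

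$$\|\hat\Xi-\Xi^*\|_F^2\le2\sum_b\frac{\big(|P_by_t|^2-\mathrm{Tr}(P_bC)\big)^2}{r_b}+2\varepsilon_t^2\sum_b\frac{|P_by_t|^4}{r_b}.$$

Condition on $\tilde S$, which is independent of $y_t$. Each term of the first sum has mean at most $2K^2$. By Cauchy–Schwarz, the second part has mean $O(n^{-1}\sum_br_b)=O(1)$. The number of intervals is at most $1+\|\tilde S\|/\sqrt n$, whose mean is $O(\sqrt n)$ by Eq. (14). Therefore

$$\mathbb E\|\hat\Xi-\Xi^*\|_F^2=O(\sqrt n).\tag{16}$$

Finally, on the convex set of matrices with spectrum in $[1/K,K]$, the gradient of $\mathrm{KL}_G(C\|\cdot)$ has Frobenius norm at most $K^3\sqrt n$. Comparing $\hat\Xi$ successively with $\Xi^*$, $f(S^\circ)$ and $\Xi_F$ gives

$$\mathrm{KL}_G(C\|\hat\Xi)\le\mathrm{KL}_G(C\|\Xi_F)+K^3\sqrt n\,\big(\|\hat\Xi-\Xi^*\|_F+\|f(S^\circ)-\Xi_F\|_F\big).$$

Eqs. (15) and (16) complete the proof. ∎

Under the assumptions of Theorem 3, the three theorems determine the best possible loss per variable. For Gaussian data, or Student's t data with $\nu$ bounded away from zero,

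$$\frac1n\min_{Q\ \mathrm{invariant}}R(Q,C)=\frac{L_t(C)}n+O(n^{-1/10}).\tag{17}$$

This covers both regimes of Ref. [5], namely fixed $\nu$ and $\nu$ proportional to $n$. It requires neither a finite variance nor a limiting population spectrum.

*Discussion.—* The Frobenius oracle is defined by an optimization over $n$ eigenvalues. For Gaussian data, we have shown that its expected information loss is a lower bound for all rotationally invariant density estimators, at every finite size. For Student's t data, the same quantity is a lower bound up to a logarithmic term, and up to a constant when $n/t$ stays below a fixed $q<1$. In the setting of Eq. (17), the expression found in Ref. [5], evaluated on the eigenvectors of the rescaled data, is the optimal loss per variable. No invariant Bayesian mixture or nonparametric model improves its leading order.

The bounds have two limitations. An estimator that favors particular directions, for example through sparsity or a known sector structure, can do better at particular matrices; the theorems constrain only its average over rotations. Also, for heavy tails we make no claim about the oracle built on the eigenvectors of the raw sample covariance.

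We do not know whether the additive terms in Theorem 2 are necessary, and we have not optimized the exponent in Theorem 3. It would also be interesting to know whether the Lemma has an analogue for temporally dependent observations.
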